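\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\RM}{R_{\mathrm{M}}}
\newcommand{\RMS}{R_{\mathrm{MS}}}
\newcommand{\dm}{d_{\max}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Compression of a Mixture Source with Side Information: A Short Proof and a Missing Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Beirami, Huang, Sardari, and Fekri on the redundancy of coding a sequence of length $n$ from a mixture of parametric sources, given $T$ earlier sequences as side information. As printed, the theorem is false in both of its regimes. It omits the cost of sources that are absent from the side information, which can be of order $\log n$. We restore this term and give a short proof of the corrected theorem for any number of sources, any weights, and mixed dimensions. Beyond two classical estimates for a single source, the proof uses the chain rule, the log-sum inequality, and Jensen's inequality. It needs no estimation of parameters, dimensions, or source indices. We also give a necessary and sufficient condition for the redundancy to vanish as $T$ grows, and a condition under which clustering the side information is optimal.
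\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} universal code pays about $\frac d2\log n$ for not knowing the $d$ parameters of a source~\cite{CB}. For short sequences, such as network packets, this overhead is substantial, and it can be reduced if the encoder and the decoder remember earlier sequences. For a single source the reduction was analyzed by Beirami and Fekri~\cite{BF} and, under the name of batch regret, by Bondaschi and Gastpar~\cite{BG}. When several sources feed the memory, it is natural to cluster it~\cite{BSF}.

The closest work to ours is that of Beirami, Huang, Sardari, and Fekri~\cite{BHSF}, whose main result (Theorem~10) is a formula for the redundancy of a mixture with such a memory. Theirs is the only argument for it that we know. It draws on an expansion of the mixture entropy, a minimax theorem, the redundancy without memory, consistent order estimation, and separation of the parameters. It then replaces the number of stored sequences from each source by its mean. That step is not uniform in $n$: the number is zero with positive probability, and the cost on this event grows like $\log n$.

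The printed statement therefore cannot be proved, and we prove a corrected one. The contributions are the following.
\begin{itemize}
\item We determine the redundancy for arbitrary weights, up to an explicit error that vanishes for large memory. One argument covers both regimes of~\cite{BHSF} and the weights between them.
\item We give counterexamples to the printed formula. When $T\to\infty$ and its main term vanishes, as it does for every fixed mixture and throughout the high-entropy regime, we determine exactly when it holds.
\item We recover the optimality of clustering when the number of sources is $o(T/\log T)$.
\end{itemize}

The simplification comes from not trying to identify the sources. We let an oracle supply a few fresh outputs from the source behind each of the first few stored sequences. With this advice, a plain average of single-source predictors is a good code. The advice carries much less than $T$ nats about the parameters, so the chain rule shows that it can be withdrawn at little cost.

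The tools are known. Averaging over the sample size by the chain rule is standard in density estimation~\cite{YB,XR}. Our bounds for rare sources are the variance and Jensen arguments of channel resolvability~\cite{Hayashi,HK}, and the converse is in the style of Merhav and Feder~\cite{MF}. The restored term is a weighted form of Good's missing mass~\cite{Good}. No result of~\cite{BHSF} or~\cite{BF} is used.

Section~\ref{sec:background} records the single-source facts, and Section~\ref{sec:setup} gives the model and the printed claim. Section~\ref{sec:limits} states the results, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\section{Background on Coding a Single Source}
\label{sec:background}

Logarithms are natural. For each $1\le d\le\dm$, let $\{\mu_\theta:\theta\in\Lambda_d\}$ be a $d$-dimensional family of laws on $\mathcal X^n$, where $\mathcal X$ is finite and $\dm$ is fixed. Let $\pi_d$ be its Jeffreys prior. Draw $\theta\sim\pi_d$, and let $X_1,X_2,\ldots\in\mathcal X^n$ be i.i.d.\ with law $\mu_\theta$ given $\theta$. We take regularity of the families to mean the following two classical properties.
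\begin{enumerate}
\item[R1)] There is a constant $\kappa_d$ such that, for each fixed $k\ge1$,
\[
I(\theta;X_1,\ldots,X_k)=\tfrac d2\log(kn)+\kappa_d+o(1).
\]
\item[R2)] $\sum_{x}\sup_{\theta\in\Lambda_d}\mu_\theta(x)=O(n^{d/2})$.
\end{enumerate}
Property R1 is the Clarke--Barron expansion~\cite{CB,XB,Atteson}, also taken as given in~\cite{BHSF}, applied to $k$ parallel copies of the source. Property R2 is not listed in~\cite{BHSF}. It is Shtarkov's bound for memoryless and Markov sources~\cite{Shtarkov}, extended to smooth families by Rissanen~\cite{Rissanen}. Throughout, constants and $O(\cdot)$ terms depend only on the families, $n$ is large, and $o(1)$ refers to $n\to\infty$.

We need three consequences. Write $\nu_d$ for the law of $X_1$, and $\nu_d(\cdot|X_1,\ldots,X_k)$ for the conditional law of $X_{k+1}$, defined arbitrarily on null events. First,
\begin{align*}
g_d(k)&\triangleq \E D\big(\mu_\theta\,\|\,\nu_d(\cdot|X_1,\ldots,X_k)\big)\\
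&=H(X_{k+1}|X_1,\ldots,X_k)-H(X_1|\theta)
\end{align*}
is nonincreasing in $k$. By R1 it tends to $\frac d2\log(1+\frac1k)$ for each $k\ge1$. Hence there are integers $k_n\to\infty$ with
\begin{equation}
g_d(k)\le d/k\qquad(1\le k\le k_n).\label{eq:g}
\end{equation}
Second, by R2 the envelope
\[
s(x)\triangleq\sum_{d}n^{-d/2}\sup_{\theta\in\Lambda_d}\mu_\theta(x)
\]
has total mass $O(1)$. Third, put
\[
\xi\triangleq\log\frac{\mu_\theta(X_1)}{n^{d/2}\nu_d(X_1)}.
\]
Then $\E\xi=O(1)$ and $\E e^\xi\le\sum_xs(x)$. Since $|\xi|\le2e^\xi-\xi$, there is a constant $b>0$ with
\begin{equation}
\E|\xi|\le b.\label{eq:xi}
\end{equation}

Finally, a binomial variable $N$ with parameters $(L,w)$ satisfies
\begin{equation}
\E\frac1{N+1}=\frac{1-(1-w)^{L+1}}{(L+1)w}\le\frac1{(L+1)w}.\label{eq:bin}
\end{equation}

\section{Problem Setup}
\label{sec:setup}

There are $K$ sources, with positive weights $\mathbf w=(w_1,\ldots,w_K)$ summing to one and dimensions $d_i\le\dm$. The parameters $\Delta=(\theta^{(1)},\ldots,\theta^{(K)})$ are independent, with $\theta^{(i)}\sim\pi_{d_i}$. Write $\mu_i=\mu_{\theta^{(i)}}$ and $P_\Delta=\sum_iw_i\mu_i$.

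The indices $\bS=(S_1,\ldots,S_T)$ and $Z$ are i.i.d.\ with law $\mathbf w$ and independent of $\Delta$. Given all of these, the stored sequences $Y_t\sim\mu_{S_t}$ and the new sequence $X\sim\mu_Z$ are independent. Put $Y^t=(Y_1,\ldots,Y_t)$ and $\Y=Y^T$, and let $M_i$ be the number of $t\le T$ with $S_t=i$. The numbers $K$, $w_i$, $d_i$, and $T\ge1$ may all vary with $n$.

By Kraft's inequality, a code is a sub-probability vector $Q(\cdot|\Y)$ on $\mathcal X^n$. Its redundancy is
\[
R(Q,\Delta)=\E\Big[\log\frac{P_\Delta(X)}{Q(X|\Y)}\,\Big|\,\Delta\Big]\ge0 .
\]
The conditional law $Q^*$ of $X$ given $\Y$ minimizes $\E R(Q,\Delta)$, and the minimum is
\[
\RM\triangleq I(X;\Delta|\Y).
\]
This is the quantity evaluated in the proof in~\cite{BHSF}. The statement there concerns the worst case over $\Delta$ outside a vanishing set, and we treat both versions. We say that the \emph{a.s.\ minimax redundancy} is $r_n+o(1)$ if $\inf_Q\sup_{\Delta\in\Gamma_n}R(Q,\Delta)$ is at most $r_n+o(1)$ for some sets with $\PP[\Delta\in\Gamma_n]\to1$, and at least $r_n-o(1)$ for all such sets.

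To state the printed claim, let $v_d$ be the total weight of the sources of dimension $d$. Let $\hat w_i=w_i/v_{d_i}$, and let $\hat{\mathbf w}_d$ list these normalized weights for dimension $d$. Each dimension that occurs is assumed to have either \emph{low entropy}, $H(\hat{\mathbf w}_d)=o(\log n)$, or \emph{high entropy}, $H(\hat{\mathbf w}_d)=\omega(\log n)$. Theorem~10 of~\cite{BHSF} asserts that the redundancy is
\begin{equation}
\Phi+\delta+o(1),\label{eq:claim}
\end{equation}
where $\delta$ is constant in $n$ and small for large $T$, and
\[
\Phi\triangleq\sum_{i:\ d_i\text{ low}}w_i\frac{d_i}2\log\Big(1+\frac1{\hat w_iT}\Big)\le\frac{K\dm}{2T}.
\]

\section{Fundamental Limits for Mixture Sources}
\label{sec:limits}

As in~\cite{BHSF}, UcompM denotes coding with the memory $\Y$. UcompMS denotes coding with the memory and the indices $\bS,Z$.

\subsection{UcompM: Memory without Source Indices}

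Put $a_i=w_in^{d_i/2}$, and define
\begin{align}
\rho&\triangleq\sum_iw_i(1-w_i)^T\log(1+a_i),\label{eq:rho}\\
\eps&\triangleq\sum_iw_i\min\Big\{1,\ a_i,\ \frac1{Tw_i}\Big\}\le\min\Big\{1,\frac KT\Big\}.\label{eq:eps}
\end{align}
Thus $\rho$ charges $\log(1+a_i)$ when source $i$ produces $X$ but is absent from the memory. The quantity $\eps$ is small when most of the weight lies on sources that are either seen often or too light to stand out from the prior.

\begin{theorem}\label{thm:main}
There is a constant $c$ such that, uniformly in $K$, $T$, the weights, and the dimensions,
\begin{equation}
\RM\le\rho+c\,\eps^{1/4}+o(1).\label{eq:upper}
\end{equation}
Conversely, for every code $Q$ and every event $\Gamma$ determined by $\Delta$,
\begin{equation}
\E[R(Q,\Delta);\Gamma]\ge\PP[\Gamma]\,\rho-c\,\eps.\label{eq:lower}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

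Taking $\Gamma=\{R(Q^*,\Delta)<\rho\}$ and combining the two bounds gives
\begin{equation}
\E|R(Q^*,\Delta)-\rho|\le3c\,\eps^{1/4}+o(1).\label{eq:L1}
\end{equation}
By Markov's inequality and~\eqref{eq:lower}, whenever $\eps\to0$, both $\RM$ and the a.s.\ minimax redundancy equal $\rho+o(1)$. The next corollary puts the result in the form of~\eqref{eq:claim}.

\begin{corollary}\label{cor:restored}
Suppose that each high-entropy dimension satisfies
\begin{equation}
n^{d/2}\sum_{i:\,d_i=d}\hat w_i^2\to0.\label{eq:renyi}
\end{equation}
Then these dimensions contribute $o(1)$ to $\rho$, and
\[
\E\big|R(Q^*,\Delta)-(\Phi+\rho)\big|\le\delta+o(1),
\]
where $\delta=\Phi+c'\Phi^{1/8}$ for a constant $c'$.
\end{corollary}
\begin{IEEEproof}
A high-entropy dimension contributes at most $\sum_{d_i=d}w_ia_i=o(1)$ to each of $\rho$ and $\eps$. Let $\eps_d\le v_d$ be the contribution of a low-entropy dimension to $\eps$. Since
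\[
v_d\min\{1,1/(Tw_i)\}\le2\log\big(1+1/(T\hat w_i)\big),
\]
we have $\eps_d^2\le v_d\eps_d\le4\Phi$. Now apply~\eqref{eq:L1}.
\end{IEEEproof}

This is~\eqref{eq:claim} with two corrections. The term $\rho$ is added, and high entropy is measured in~\eqref{eq:renyi} by R\'enyi entropy of order two. The second change is no restriction when the weights within a dimension are equal. The bound $\delta$ depends on $n$ only through the weights and dimensions, and for given weights it tends to zero as $T\to\infty$.

\smallskip
\noindent\textbf{Counterexamples.} Take Bernoulli sources, so that $d=1$.
\begin{enumerate}
\item Let $\mathbf w=(\frac12,\frac12)$ and fix any $T$. Then~\eqref{eq:claim} is bounded in $n$, but $\rho\sim2^{-T-1}\log n$.
\item Let $K=T=\lceil\log n\rceil$, with equal weights. The entropy is low and $\Phi=\frac12\log2$, but $\rho\sim\frac1{2e}\log n$.
\item Let $T=\lceil\log n\rceil$. Spread half of the weight evenly over $T$ sources and half over $2^n$ others. The entropy is high and $\Phi=0$, but $\rho\sim\frac1{4\sqrt e}\log n$.
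\end{enumerate}
By~\eqref{eq:lower}, every code has average redundancy at least $\rho-2c$ on every set of probability at least $\frac12$. So no choice of exceptional set rescues~\eqref{eq:claim}.

The following theorem shows how much of the uncorrected claim is true. It places no condition on the weights.

\begin{theorem}\label{thm:iff}
If $T\to\infty$ with $n$, the following are equivalent: (i)~$\rho\to0$; (ii)~$\RM\to0$; (iii)~the a.s.\ minimax redundancy is $o(1)$.
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

Hence, when $T\to\infty$ and $\Phi\to0$, formula~\eqref{eq:claim} holds if and only if $\rho\to0$. For a fixed mixture the condition reads $(1-\min_iw_i)^T\log n\to0$. When $K\ge2$, the memory needed is therefore of order $\log\log n$ sequences.

\smallskip
\noindent\textbf{Remark.} One could weaken~\eqref{eq:claim} by fixing $n$ and letting $T\to\infty$ first. That version is true for every $\Delta$ by a classical computation. Apply Laplace's add-one rule on the alphabet $\mathcal X^n$. Jensen's inequality and~\eqref{eq:bin} bound its redundancy by $\log\frac{T+|\mathcal X|^n}{T+1}$, which tends to zero, as does $\Phi$.

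\subsection{UcompMS: Memory with Source Indices}

When the indices are known, only the stored sequences from source $Z$ are relevant. The redundancy is then
\begin{equation}
\RMS\triangleq I(X;\Delta|\Y,\bS,Z)=\sum_iw_i\,\E g_{d_i}(M_i).\label{eq:MS}
\end{equation}

\begin{corollary}
If $T\to\infty$ and $K\log T=o(T)$, then $\RM=\RMS+o(1)$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:main} gives $\RM=\rho+o(1)$. By~\eqref{eq:g} and monotonicity, $g_d(j)\le d/j+d/k_n$ for all $j\ge1$. So by~\eqref{eq:bin}, the events $M_i\ge1$ contribute $O(K/T)+o(1)$ to~\eqref{eq:MS}. Since $g_d(0)=\frac d2\log n+O(1)$, the remainder differs from $\rho$ by at most
\[
\sum_iw_ie^{-Tw_i}\Big(\log\frac1{w_i}+O(1)\Big)=O\Big(\frac{K\log T}T\Big),
\]
which tends to zero.
\end{IEEEproof}

In this range, coding with a perfectly clustered memory and optimal coding without indices have the same redundancy, even when both diverge.

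For a fixed mixture, the chain-rule expansion used in~\cite{BHSF} also yields the exact constant. Assume, for this statement only, that the priors $\pi_d$ are nonatomic and mutually singular on the common space $\Lambda_{\dm}$, and that one estimator of $\theta$ is consistent under all of them. Let $\Pi_t$ be the partition of $\{1,\ldots,t\}$ by equality of indices, with each block marked by its dimension. This is a marked version of the pattern of the indices~\cite{GW}. We set $S_{T+1}=Z$ and $Y_{T+1}=X$.

\begin{proposition}\label{prop:exact}
If $T$, the weights, and the dimensions are fixed, then
\[
\RM=\RMS+H(\Pi_{T+1}|\Pi_T)-H(\mathbf w)+o(1).
\]
\end{proposition}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

By R1 and~\eqref{eq:MS}, it follows that $\RM=\Phi+\rho+\delta_T+o(1)$ with $\delta_T$ independent of $n$. Corollary~\ref{cor:restored} shows that $\delta_T\to0$ as $T\to\infty$. For $K=1$ we have $\rho=\delta_T=0$, and we recover the value $\frac d2\log(1+\frac1T)$ of~\cite{BF}.

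\section{Conclusion}
\label{sec:conclusion}

With a large memory, the redundancy of a mixture source is governed by the sources that the memory has missed. Once their cost $\rho$ is included, the theorem of~\cite{BHSF} follows from an elementary argument that never separates the sources. Our error bound holds in mean over $\Delta$, and it gives the a.s.\ minimax value whenever $\eps\to0$. We have not determined the worst case over all $\Delta$ with no exceptional set, nor optimized the exponent $\frac14$.

\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For nonnegative vectors on $\mathcal X^n$, let
\[
D(p\|q)=\sum_x\Big(p(x)\log\frac{p(x)}{q(x)}-p(x)+q(x)\Big)\ge0 .
\]
The log-sum inequality says that $D(\sum p_j\|\sum q_j)\le\sum D(p_j\|q_j)$. For an event $A$ determined by $(\bS,Z)$ and an observation $U$, put
\[
p_A=\PP[X=\cdot,A\,|\,\Delta,\bS],\quad J(A|U)=\min_{q=q(U)}\E D(p_A\|q).
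\]
Each $U$ below is independent of $(X,Z)$ given $(\Delta,\bS)$. The minimizer is thus $q^*=\E[p_A|U]=\PP[X=\cdot,A|U]$, and any other $q(U)$ costs an additional $\E D(q^*\|q)$. The cost $J$ is subadditive over disjoint events and does not increase when more is observed. For the sure event and $U=\Y$ it equals $\RM$.

Fix an integer $2\le k\le k_n$ and let $L=\lfloor T/k^2\rfloor$. Let $N_i$ count the $t\le L$ with $S_t=i$. Call source $i$ \emph{light} if $a_i\le1/k$, and \emph{heavy} otherwise. Partition the sample space into
\begin{align*}
A_0&=\{Z\text{ light}\},\\
A_1&=\{Z\text{ heavy},\ N_Z\ge1\},\\
A_2&=\{Z\text{ heavy},\ N_Z=0,\ M_Z\ge1\},\\
A_3&=\{Z\text{ heavy},\ M_Z=0\},
\end{align*}
and let $B=A_0\cup A_1$. By~\eqref{eq:bin}, and since $k^2a_i>1$ for heavy $i$,
\begin{equation}
\PP[B^c]\le\gamma\triangleq\sum_{i\text{ heavy}}w_i\,\E\frac1{N_i+1}\le\min\{1,k^2\eps\}.\label{eq:gamma}
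\end{equation}
If $\gamma=0$, then $A_1,A_2,A_3$ are empty and cost nothing.

\emph{1) Advice is almost free.} Define $W=(W_1,\ldots,W_L)$ as follows. If $S_t$ is light, $W_t$ is blank. Otherwise $W_t$ consists of $d_{S_t}$ and $k$ fresh independent outputs of source $S_t$. For $t\ge L$, the triples $(X,W,Y^t)$ and $(Y_{t+1},W,Y^t)$ have the same law. The chain rule and data processing therefore give
\begin{align*}
\sum_{t=L}^TI(X;W|Y^t)&=I(Y_{L+1},\ldots,Y_{T+1};W|Y^L)\\
&\le I(\Delta;W|Y^L)\\
&\le H(W|Y^L)-H(W|\Delta,\bS)\\
&\le L\big(\log(\dm+1)+k\max_dg_d(1)\big).
\end{align*}
In the last line we describe each blank or dimension outright, and predict each fresh output from $Y_t$ alone. The bound is $O(T/k)$ and the sum has at least $3T/4$ terms. Hence $I(X;W|Y^t)=O(1/k)$ for some $t\le T$.

For this $t$, the difference $J(B|Y^t)-J(B|Y^t,W)$ equals
\[
\E D\big(\PP[X=\cdot,B|Y^t,W]\,\big\|\,\PP[X=\cdot,B|Y^t]\big).
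\]
Adding the same nonnegative expression for $B^c$ gives $I(X,1_B;W|Y^t)$, which is at most $I(X;W|Y^t)+H(1_B)$. Since $H(1_B)=O(\sqrt\gamma)$,
\begin{equation}
J(B|\Y)\le J(A_0|W)+J(A_1|W)+O(1/k+\sqrt\gamma).\label{eq:advice}
\end{equation}
It remains to choose one vector $q$ for each of the four events.

\emph{2) Light sources.} Take $q=\E p_{A_0}$. The value $p_{A_0}(x)$ is a sum of independent terms $w_i\mu_i(x)\in[0,s(x)/k]$, so its variance is at most $q(x)s(x)/k$. Since $D(p\|q)\le\sum_x(p(x)-q(x))^2/q(x)$, we get $J(A_0|W)=O(1/k)$.

\emph{3) Sources covered by the advice.} Take
\[
q=\frac1{L+1}\sum_{t\le L:\ S_t\text{ heavy}}\nu_{d_{S_t}}(\cdot|W_t).
\]
Split each summand $w_i\mu_i$ of $p_{A_1}$ into $N_i$ equal parts, and match them with the $N_i$ terms of $q$ that come from source $i$. By the log-sum inequality, the expected cost of source $i$ given $\bS$ is at most $w_ig_{d_i}(k)$ plus
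\begin{multline*}
w_i\log\frac{(L+1)w_i}{N_i}-w_i+\frac{N_i}{L+1}\\
\le w_i\Big(\frac{(L+1)w_i}{N_i+1}+\frac2{N_i+1}-2\Big)+\frac{N_i}{L+1}.
\end{multline*}
Here we used $\log u\le u-1$ and $\log(1+1/N_i)\le2/(N_i+1)$. The right side is nonnegative at $N_i=0$, so we may average it over all values of $N_i$. By~\eqref{eq:bin}, its mean is at most $2w_i\E\frac1{N_i+1}$. Thus $J(A_1|W)\le\dm/k+2\gamma$.

\emph{4) Sources seen late.} Take $q=\frac\gamma T\sum_{t\le T}\sum_d\nu_d(\cdot|Y_t)$, which has mass $\gamma\dm$. Split each summand of $p_{A_2}$ into $M_i$ parts and match as before, pairing the unused terms of $q$ with zero. With $u=Tw_Z/M_Z$,
\[
J(A_2|\Y)\le\E\big[g_{d_Z}(1)+\log(u/\gamma);A_2\big]+\gamma\dm .
\]
Now $\E[u;A_2]\le2$ by~\eqref{eq:bin}, and $\log(u/\gamma)\le\gamma u+2\log(1/\gamma)$. As $\PP[A_2]\le\gamma$, we get $J(A_2|\Y)=O(\sqrt\gamma)$.

\emph{5) Sources never seen.} Take $q=\gamma(s+\bar P)$, where $\bar P=\E P_\Delta$. Its mass is $O(\gamma)$. Given $(X,\bS,Z)$, the parameters of the sources other than $Z$ still follow their priors. Hence
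\[
\E[P_\Delta(X)|X,\bS,Z]\le a_Zs(X)+\bar P(X)\le\frac{1+a_Z}\gamma\,q(X).
\]
Since $p_{A_3}\le P_\Delta$, Jensen's inequality gives
\[
J(A_3|\Y)\le\E\Big[\log\frac{1+a_Z}\gamma;A_3\Big]+O(\gamma)\le\rho+O(\sqrt\gamma).
\]

Adding these bounds and using~\eqref{eq:gamma} and~\eqref{eq:advice}, we obtain
\[
\RM\le\rho+O(1/k+k\sqrt\eps).
\]
The choice $k=\min\{k_n,\lceil2\eps^{-1/4}\rceil\}$ proves~\eqref{eq:upper}.

\emph{6) Converse.} Let $A=\{M_Z=0,\ a_Z\ge1\}$, which is independent of $\Gamma$. We have $(1-w)^T\le\min\{1,1/(Tw)\}$ and $\log(1+a)\le\max\{0,\log a\}+\min\{1,a\}$. Therefore
\[
\PP[A]\le\eps,\qquad\E[\log a_Z;A]\ge\rho-\eps .
\]
Put $\ell=\log\big(P_\Delta(X)/Q(X|\Y)\big)$. From $\ell\ge1-e^{-\ell}$ and $\E[e^{-\ell}|\Delta]\le1$ we get
\[
\E[\ell;\Gamma\cap A^c]\ge\PP[\Gamma]\PP[A^c]-\PP[\Gamma]\ge-\eps .
\]
On $A$, the bound $P_\Delta\ge w_Z\mu_Z$ gives
\[
\ell\ge\log a_Z-|\xi|-\frac{Q(X|\Y)}{\nu_{d_Z}(X)},
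\]
where $\xi$ is evaluated at $(\theta^{(Z)},X)$. Given any indices for which $A$ occurs, $X$ has law $\nu_{d_Z}$ and is independent of $\Y$. So the last ratio has conditional mean at most $1$, and $|\xi|$ has conditional mean at most $b$ by~\eqref{eq:xi}. Altogether, $\E[\ell;\Gamma]\ge\PP[\Gamma]\rho-(b+3)\eps$, which is~\eqref{eq:lower}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:iff}]
For $\lambda\ge1$, let $G_\lambda=\{i:a_i\ge1/\lambda,\ w_i\le\lambda/T\}$, and let $w(G_\lambda)$ be its total weight. Then $\eps\le1/\lambda+w(G_\lambda)$. Once $T\ge2\lambda$, every $i\in G_\lambda$ has $(1-w_i)^T\ge4^{-\lambda}$.

If (i) holds, then $w(G_\lambda)\to0$ for every $\lambda$. Thus $\eps\to0$, and~\eqref{eq:upper} gives (ii). Markov's inequality shows that (ii) implies (iii).

Assume (iii). By~\eqref{eq:lower}, it suffices to show that $\eps\to0$. If not, there are $\lambda$, $d$, and a subsequence along which the $d$-dimensional sources in $G_\lambda$ have total weight bounded away from zero. Their individual weights tend to zero. So for a small fixed $v>0$ we can select a set $G$ of them with total weight in $[v,2v]$. It has at most $2v\lambda n^{d/2}$ members. Let
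\[
F=\bigcup_{i\in G}\big\{x:\mu_i(x)\ge e^{-2b}n^{d/2}\nu_d(x)\big\}.
\]
Then $\nu_d(F)\le2v\lambda e^{2b}\le\frac14$ if $v$ is small enough. By~\eqref{eq:xi}, $\E\mu_i(F)\ge\frac12$ for each $i\in G$.

Form $\Delta'$ from $\Delta$ by redrawing the parameters of those $i\in G$ with $M_i=0$. Then
\[
\E[P_\Delta(F)-P_{\Delta'}(F)]\ge\tfrac14\sum_{i\in G}w_i(1-w_i)^T\ge4^{-\lambda-1}v .
\]
On the other hand, we may normalize the codes in (iii), and Pinsker's inequality then gives $\E\|P_\Delta-Q(\cdot|\Y)\|_1\to0$. The pairs $(\Delta',\Y)$ and $(\Delta,\Y)$ have the same law, so $\E\|P_\Delta-P_{\Delta'}\|_1\to0$. This is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:exact}]
With $S^t=(S_1,\ldots,S_t)$, the chain rule gives
\[
I(Y^t;\Delta)=I(Y^t;\Delta|S^t)+I(Y^t;S^t)-I(Y^t,\Delta;S^t).
\]
The law of $Y^t$ given $S^t$ depends only on $\Pi_t$, so $I(Y^t;S^t)=I(Y^t;\Pi_t)$. Almost surely, $\Pi_t$ is a function of $(\theta^{(S_1)},\ldots,\theta^{(S_t)})$, and $S^t$ is a function of this vector and $\Delta$. The vector can be estimated consistently from $Y^t$. By data processing and the lower semicontinuity of mutual information under weak convergence, the last two informations tend to their upper bounds $H(\Pi_t)$ and $tH(\mathbf w)$.

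Subtract the identity for $t=T$ from that for $t=T+1$. The left side becomes $\RM$, and the first term on the right becomes~\eqref{eq:MS}.
\end{IEEEproof}

\end{document}
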